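# The Price of Moving First in Stackelberg Set Games: A Square Root Law for Symmetric Attack Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system with measured state, polytopic constraints and bounded disturbances. An attacker sees the defence and then selects a set of additive attacks from a family of polytopes containing the origin. We ask how much tolerable attack amplitude the defender loses, relative to an oracle that learns the selection as soon as the attack becomes observable. Suppose the attack sets are symmetric about the origin, span $m$ dimensions, and at most $r$ of them are used in succession. We prove that causal policies which are never told the selection lose a factor of at most $2\sqrt{rm}$, for every plant and over an infinite horizon. For $r\le m$, some plants with $4m+1$ states force a loss of $\frac12\sqrt{rm}$. The best single invariant set, in contrast, can lose a factor $m$. The policy blends invariant sets using a new online rule for covering convex sets by Minkowski sums. Without symmetry the loss is unbounded already for $m=3$, but for $r=1$ and $K$ generating attack sets it is at most $1+\ln K$, which is sharp to within $1/2$.

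## I. Introduction

Invariant sets are the standard proof that a constrained system stays safe under bounded uncertainty [2]. In security problems the uncertainty is shaped by an opponent who decides where to spend limited resources [3]. Athanasopoulos, Laverty, Provan and Zhu [1] model this as a Stackelberg game: the defender picks a safe set, and the attacker responds with an attack set. They find the best set in a template by linear programming, and they observe that designing separately against different attacker choices is optimistic. Their controller is given the attacker's parameter, and their defender commits to a single set. This leaves open the question behind the game: how much must a defender lose by moving first, if it may use any causal controller but is never told what the attacker chose?

For a known disturbance shape, the largest tolerable scaling is studied in [4], [5]. Unknown disturbance sets can be learned from random samples, with probabilistic guarantees [6], [7]. Online algorithms have been combined with robust control to bound the number of mistakes under model uncertainty [8], and information limits on safe adaptation are examined in [9]. Our construction borrows several tools. Interpolating and superposing admissible control laws is classical [10], [11]. Our logarithmic bounds adapt the arguments for fractional online set cover [12], [13]. Bounds of square root type are known for covering finite ground sets [14], but they depend on the number of points rather than on a dimension. We also use John's ellipsoid [15] and Lewis weights [16], [17]. The closest geometric work we know is streaming ellipsoidal approximation [18], where any ellipsoid may be chosen and the guarantee depends on an aspect ratio. Here only sums of prescribed sets are available.

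Our contribution is to determine the worst case price of moving first. For symmetric attack sets spanning $m$ dimensions, and an attacker who uses $r\le m$ sets in succession, it lies between

$$\tfrac12\sqrt{rm}\qquad\text{and}\qquad 2\sqrt{rm}$$

(Theorems 3.7 and 4.2). The benchmark is an oracle that learns the attack set when the attack first becomes observable. The upper bound does not depend on the plant, or on the number or conditioning of the attack sets. It holds for both information patterns of [1], even when attacks cannot be told apart from disturbances.

The result has three consequences. First, a common safe set is in general the wrong strategy against a committed attacker: whatever its shape, it can lose a factor $m$. It attains the optimal worst case order only when the attacker may select on the order of $m$ times. Second, for symmetric constraints that leave some slack in nominal operation, no model of the budget is needed. One controller tolerates every individually tolerable symmetric attack set, scaled down by a factor of order $\sqrt m$ (Corollary 4.3). Third, symmetry of the attack sets cannot be dropped, although a logarithmic bound in the number of extreme attack parameters survives.

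## II. Preliminaries and setting

*Notation:* $|\cdot|$ is the Euclidean norm, $e_i$ is a coordinate vector, and $\mathbf 1=(1,\dots,1)^\top$. Inequalities between vectors are entrywise, and sums of sets are Minkowski sums. A set $W$ is *symmetric* if $W=-W$. We write $T\succ0$ for a symmetric positive definite matrix.

Following [1], the plant and the attack sets are

$$x^+=Ax+Bu+c+Ed+\delta,\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in U,\quad d\in D,\tag{1}$$

$$\Delta(\rho)=\{\delta:C_\Delta\delta\le\rho\},\qquad\rho\in\mathcal R.\tag{2}$$

**Definition 2.1 (Safe sets).** A nonempty set $S\subseteq\mathcal X$ is *ci-safe* for a set $W$ if, for all $x\in S$, $d\in D$ and $\delta\in W$, some $u\in U$ gives $x^+\in S$. It is *rci-safe* for $W$ if $u$ can be chosen as a function of $x$ alone.

We fix an information pattern $\nu\in\{\mathrm{ci},\mathrm{rci}\}$, and "safe" means $\nu$-safe.

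**Assumption 2.2.** The sets $\mathcal X,U,D,\mathcal R$ and all $\Delta(\rho)$ are nonempty compact polytopes, and $0\in\Delta(\rho)$. The attack sets span a subspace $V$ of dimension $m\ge1$. A safe set for $\{0\}$ exists.

Averaging inputs gives two facts. The convex hull of a safe set is safe. If $S_i$ is safe for $W_i$, then any convex combination $\sum_i\theta_iS_i$ is safe for $\sum_i\theta_iW_i$.

Let $\Theta$ be the probability simplex in $\mathbb R^K$. For $\rho^1,\dots,\rho^K\in\mathcal R$, put

$$\Delta_k=\Delta(\rho^k),\qquad Z(\lambda)=\sum_{k=1}^K\lambda_k\Delta_k,\qquad h_\lambda(y)=\max_{\delta\in Z(\lambda)}y^\top\delta .$$

The support function $h_\lambda$ is linear in $\lambda\ge0$. We call the $\Delta_k$ *generators* if every $\Delta(\rho)$ lies in $Z(\theta)$ for some $\theta\in\Theta$. Generators always exist. Indeed, $\mathcal R$ is a finite union of polytopic validity regions on which the vertices of $\Delta(\rho)$ are affine in $\rho$ [19], and we may take the vertices of these regions. These are the extreme parameters of [1].

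We identify $V$ with $\mathbb R^m$ and let $y_1,\dots,y_N$ be the facet normals of $Z(\mathbf 1)$. The normal fan of $Z(\mathbf 1)$ refines that of every $Z(\lambda)$, so

$$Z(\lambda)=\{\delta\in V:\ y_j^\top\delta\le h_\lambda(y_j),\ j=1,\dots,N\}.\tag{3}$$

In particular, for any finite list of polytopes containing the origin, $\{Z(\theta):\theta\in\Theta\}$ is a family of the form (2).

**Definition 2.3 (Game over policies).** A *ci policy* chooses $u_t\in U$ from $x_0$ and the disturbances and attacks up to and including time $t$. An *rci policy* chooses $u_t\in U$ from $x_0,\dots,x_t$. An *$r$-attack of level $\gamma$* is a sequence $\delta_t\in\gamma\Delta(\rho_t)$ in which $\rho_t\in\mathcal R$ changes at most $r-1$ times.

The value $\Gamma^r_\nu$ is the supremum of the $\gamma\ge0$ for which some initial state and $\nu$ policy keep $x_t\in\mathcal X$ for all $t\ge0$, under all disturbances and all $r$-attacks of level $\gamma$.

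The case $r=1$ is the Stackelberg game in which the leader announces a policy and the follower selects one attack set. The policy may depend on $r$, but it never receives $\rho_t$.

**Definition 2.4 (Set value and oracle value).** The value $\Gamma_\nu^{\rm set}$ is the supremum of the $\gamma$ for which one set is safe for each $\gamma\Delta(\rho)$.

A *standby family of level $\gamma$* consists of a set $S_0$, safe for $\{0\}$, and sets $S_\rho$, safe for $\gamma\Delta(\rho)$, such that for all $\rho\in\mathcal R$

$$S_0\subseteq S_\rho\quad(\nu=\mathrm{ci}),\qquad\qquad S_0+\gamma\Delta(\rho)\subseteq S_\rho\quad(\nu=\mathrm{rci}).\tag{4}$$

The oracle value $\Gamma^{\rm or}_\nu$ is the supremum of the levels of standby families.

No template contained in $\mathcal X$ has a nonnegative margin in the game of [1] at a level above $\Gamma^{\rm set}_\nu$. The oracle waits in $S_0$, is told $\rho$ when the attack can first be observed, and from then on stays in $S_\rho$. It is at least as strong as any policy:

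$$\Gamma^r_\nu\le\Gamma^1_\nu\le\Gamma^{\rm or}_\nu.\tag{5}$$

To see the second inequality, take a policy that withstands $1$-attacks of level $\gamma$. Let $S_\rho$ be the set of states it reaches when $\rho$ is selected, and let $S_0$ be the set it reaches at times $t\ge1$ without attack. These sets are safe and $S_0\subseteq S_\rho$. For rci the last input does not depend on the last attack, which gives the second inclusion in (4).

## III. Main result

We first reduce the design of a policy to a covering problem that does not involve the plant. We then solve that problem by an ellipsoid rule for symmetric sets and by an entropic rule for general sets. The main theorem combines these steps.

**Definition 3.1 (Covering rule).** A sequence of compact convex *requests* $O_t\subset V$ is *$r$-admissible* if $O_t\cap Z(\theta_t)\ne\emptyset$ for some sequence $\theta_t\in\Theta$ that changes at most $r-1$ times.

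A *covering rule of weight $L$* starts from a fixed $\lambda(0)\ge0$ and computes $\lambda(t+1)$ from $O_0,\dots,O_t$, so that on every $r$-admissible sequence

$$\lambda(t+1)\ge\lambda(t),\qquad O_t\cap Z(\lambda(t+1))\ne\emptyset,\qquad\mathbf 1^\top\lambda(t)\le L.$$

**Proposition 3.2 (From covering rules to policies).** *Given a standby family of level $\gamma>0$ and a covering rule of weight $L$, there is a $\nu$ policy that withstands all $r$-attacks of level $\gamma/L$ from every $x_0\in S_0$.*

*Proof.* Write $S_k=S_{\rho^k}$ and replace $S_0,\dots,S_K$ by their convex hulls, which preserves (4). Put $\alpha_k=\lambda_k(t)/L$ for $k\ge1$ and $\alpha_0=1-\sum_{k\ge1}\alpha_k\ge0$. The policy maintains a decomposition

$$x_t=\sum_{k=0}^K\alpha_kx^k,\qquad x^k\in S_k,\tag{6}$$

which implies $x_t\in\mathcal X$. Initially every $x^k$ equals $x_0$.

Let $w_t=Ed_t+\delta_t$ and $O_t=V\cap\frac L\gamma(w_t-ED)$. This request contains $\frac L\gamma\delta_t\in\Delta(\rho_t)$, so the requests are $r$-admissible. Once $w_t$ is known, the rule returns new weights $\alpha'$, with $\alpha'_k\ge\alpha_k$ for $k\ge1$, and we can write

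$$w_t=E\hat d+\gamma\sum_{k\ge1}\alpha'_k\delta^k,\qquad\hat d\in D,\quad\delta^k\in\Delta_k.\tag{7}$$

Set $\delta^0=0$. A component $k\ge1$ with $\alpha_k'=0$ may be placed anywhere in $S_k$.

*Case ci.* Here $w_t$ is known before acting. Define $\tilde x^0=x^0$ and

$$\alpha'_k\tilde x^k=\alpha_kx^k+(\alpha'_k-\alpha_k)x^0,\qquad k\ge1.$$

Then $\tilde x^k\in S_k$ by (4), and $x_t=\sum_k\alpha_k'\tilde x^k$. Choose $u^k\in U$ such that

$$x^k_+:=A\tilde x^k+Bu^k+c+E\hat d+\gamma\delta^k\in S_k,$$

and apply $u_t=\sum_k\alpha'_ku^k\in U$. By (7), $x_{t+1}=\sum_k\alpha'_kx^k_+$.

*Case rci.* Let $u^k$ be a safe input for $S_k$ at $x^k$, and apply $u_t=\sum_k\alpha_ku^k\in U$. The next state reveals $w_t=x_{t+1}-Ax_t-Bu_t-c$, and hence (7). Put $p^k=Ax^k+Bu^k+c+E\hat d$. Safety gives $p^k+\gamma\delta^k\in S_k$ for all $k\ge0$, and (4) gives $p^0+\gamma\delta^k\in S_k$. Define $x^0_+=p^0$ and

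$$\alpha'_kx^k_+=\alpha_k(p^k+\gamma\delta^k)+(\alpha'_k-\alpha_k)(p^0+\gamma\delta^k),\qquad k\ge1.$$

Then $x_+^k\in S_k$, and

$$\sum_k\alpha'_kx^k_+=\sum_k\alpha_kp^k+\gamma\sum_k\alpha'_k\delta^k=x_{t+1}.$$

In both cases (6) holds at time $t+1$. ∎

From here through Proposition 3.5, the generators are symmetric. Our rule maintains an ellipsoid inside $Z(\lambda)$, described by a matrix $T\succ0$ with

$$|Ty_j|\le h_\lambda(y_j),\qquad j=1,\dots,N.\tag{8}$$

By (3), this implies $|Ty|\le h_\lambda(y)$ for every $y$. The rule also maintains multipliers $a\in\mathbb R^N$, $a\ge0$. We call $(T,a)$ *balanced* if

$$\sum_j\ell_jq_jq_j^\top=I,\qquad\text{where}\quad q_j=\frac{Ty_j}{|Ty_j|},\quad\ell_j=a_j|Ty_j|.\tag{9}$$

The $\ell_j$ are the $\ell_1$ Lewis weights of the vectors $a_jy_j$ [16], [17]. Taking traces gives $\sum_j\ell_j=m$.

**Lemma 3.3 (Balanced pairs).**

*(i) If $T$ maximises $\ln\det T-\sum_ja_j|Ty_j|$ over $T\succ0$, then $(T,a)$ is balanced.*

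*(ii) If $(T,a)$ and $(T',a')$ are balanced and $\tau_j=|T'y_j|/|Ty_j|$, then*

$$\sum_ja'_j|Ty_j|\ge\sum_j\ell_j/\tau_j.$$

*Proof.* (i) Let $G=\sum_ja_jy_jy_j^\top/|Ty_j|$. Stationarity over symmetric matrices gives $TG+GT=2T^{-1}$. Since $T\succ0$, this Lyapunov equation has the unique solution $G=T^{-2}$. Thus $TGT=I$, which is (9).

(ii) Let $M=T'T^{-1}$ and $P=(MM^\top)^{-1/2}$, and let $\ell'_j,q'_j$ belong to $(T',a')$. Then $\tau_j=|Mq_j|$ and $a'_j|Ty_j|=\ell'_j|M^{-1}q'_j|=\ell'_j|Pq'_j|$. Using (9) for both pairs,

$$\sum_ja'_j|Ty_j|\ge\sum_j\ell'_j\,q_j'^\top Pq'_j=\operatorname{tr}P=\operatorname{tr}(M^\top M)^{-1/2}=\sum_j\ell_j\,q_j^\top(M^\top M)^{-1/2}q_j.$$

Jensen's inequality in an eigenbasis of $M^\top M$ gives $q_j^\top(M^\top M)^{-1/2}q_j\ge(q_j^\top M^\top Mq_j)^{-1/2}=1/\tau_j$. ∎

Each update solves, for given $\bar a\ge0$, $\lambda\ge0$ and $\beta>0$, the convex programme

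$$\begin{aligned}\max_{T'\succ0,\ \vartheta\in\Theta}\quad&\ln\det T'-\sum_j\bar a_j|T'y_j|\\ \text{s.t.}\quad&|T'y_j|\le h_\lambda(y_j)+\beta h_\vartheta(y_j),\qquad j=1,\dots,N.\end{aligned}\tag{10}$$

The maximum is attained, because feasible matrices are bounded and the objective tends to $-\infty$ near singular ones. Slater's condition holds with $\vartheta=\mathbf 1/K$ and $T'$ a small multiple of $I$. Hence there are multipliers $\mu\ge0$, satisfying complementary slackness, for which the optimiser maximises the Lagrangian.

The Lagrangian separates in $T'$ and $\vartheta$. By Lemma 3.3(i), the pair $(T',\bar a+\mu)$ is balanced. Define the potential

$$\Omega_\theta(a)=\sum_ja_jh_\theta(y_j)\ge0 .$$

Then $\vartheta$ maximises $\theta\mapsto\Omega_\theta(\mu)$ over $\Theta$, and complementary slackness gives

$$\beta\,\Omega_\theta(\mu)\le\sum_j\mu_j\bigl(|T'y_j|-h_\lambda(y_j)\bigr)\qquad\text{for all }\theta\in\Theta.\tag{11}$$

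The next lemma is the central step. Discounting the multipliers along an uncovered direction lowers the potential to first order, while restoring balance contributes only a second order term to (11).

**Lemma 3.4 (One update).** *Let $(T,a)$ be balanced and satisfy (8). Let $y\ne0$, $\eta\in(0,1)$, and*

$$\beta=\frac{\eta}{2(1-\eta)},\qquad q=\frac{Ty}{|Ty|},\qquad\kappa_j=\eta|q^\top q_j|,\qquad\bar a_j=(1-\kappa_j)a_j.$$

*Solve (10), and put $a'=\bar a+\mu$ and $\lambda'=\lambda+\beta\vartheta$. Then $(T',a')$ is balanced and $(T',\lambda')$ satisfies (8). Moreover, every $\theta\in\Theta$ with $h_\theta(y)>h_\lambda(y)$ satisfies*

$$\Omega_\theta(a')<\Omega_\theta(a)-\eta/2.$$

*Proof.* The first two claims follow from the discussion of (10).

By (9), $q=\sum_j\ell_j(q^\top q_j)q_j$. Applying $T^{-1}$ gives $y/|Ty|=\sum_ja_j(q^\top q_j)y_j$. The function $h_\theta$ is a seminorm by symmetry, and $h_\theta(y)>h_\lambda(y)\ge|Ty|$. Therefore

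$$\Omega_\theta(a)-\Omega_\theta(\bar a)=\eta\sum_ja_j|q^\top q_j|\,h_\theta(y_j)\ge\eta\,\frac{h_\theta(y)}{|Ty|}>\eta.\tag{12}$$

We next bound $\Omega_\theta(\mu)$. We use (11) and (8), then $\mu=a'-\bar a$, and then Lemma 3.3(ii) together with $\sum_ja'_j|T'y_j|=m=\sum_j\ell_j$:

$$\begin{aligned}\beta\,\Omega_\theta(\mu)&\le\sum_j\mu_j\bigl(|T'y_j|-|Ty_j|\bigr)\\&=\sum_ja'_j\bigl(|T'y_j|-|Ty_j|\bigr)-\sum_j(1-\kappa_j)\ell_j(\tau_j-1)\\&\le\sum_j\ell_j\Bigl[2-\kappa_j-\frac1{\tau_j}-(1-\kappa_j)\tau_j\Bigr].\end{aligned}$$

By the arithmetic–geometric mean inequality and $\kappa_j\le\eta$, each bracket is at most

$$2-\kappa_j-2\sqrt{1-\kappa_j}=\frac{\kappa_j^2}{(1+\sqrt{1-\kappa_j})^2}\le\frac{\kappa_j^2}{4(1-\eta)}.$$

By (9), $\sum_j\ell_j\kappa_j^2=\eta^2$. Hence $\Omega_\theta(\mu)\le\eta^2/(4\beta(1-\eta))=\eta/2$. Since $\Omega_\theta(a')=\Omega_\theta(\bar a)+\Omega_\theta(\mu)$, the claim follows from (12). ∎

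**Proposition 3.5 (Ellipsoid rule).** *Let the generators be symmetric. Take an integer $J>2\sqrt{m/r}$ and put $\eta=2\sqrt{m/r}/J$. There is a covering rule of weight*

$$\sqrt{rm}\,\Bigl(1+\frac1{1-\eta}\Bigr)$$

*that makes fewer than $rJ$ updates over the whole infinite horizon.*

*Proof.* To initialise, solve (10) with $\bar a=0$, $\lambda=0$ and $\beta=\sqrt{rm}$. Call the resulting balanced pair $(T_0,a^0)$, and put $\lambda(0)=\sqrt{rm}\,\vartheta$. Then (8) holds, and (11) gives

$$\Omega_\theta(a^0)\le\frac m{\sqrt{rm}}=\frac{J\eta}2\qquad\text{for all }\theta\in\Theta.\tag{13}$$

On receiving $O_t$, repeat the following while $O_t\cap Z(\lambda)=\emptyset$.

1. By strict separation, choose $y$ with $h_\lambda(y)<\min_{\delta\in O_t}y^\top\delta$.
2. Update $(T,a,\lambda)$ as in Lemma 3.4.
3. If the total number of updates so far is a multiple of $J$, reset $(T,a)$ to $(T_0,a^0)$ and keep $\lambda$.

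A reset preserves (8), because $\lambda\ge\lambda(0)$. Since $O_t$ meets $Z(\theta_t)$, step 1 gives $h_{\theta_t}(y)>h_\lambda(y)$. Each update therefore lowers $\Omega_{\theta_t}$ by more than $\eta/2$.

Suppose $\theta_t$ were constant during a complete block of $J$ updates. Then (13) would make its potential negative, which is impossible. So $\theta_t$ changes within every complete block, and at most $r-1$ blocks are completed. There are thus fewer than $rJ$ updates, and every loop terminates.

Each update adds $\eta/(2(1-\eta))$ to $\mathbf 1^\top\lambda$. As $rJ\eta/2=\sqrt{rm}$, the stated weight follows. ∎

For general sets we use the multiplicative update of online covering [12], [13], written as an entropy projection.

**Proposition 3.6 (Entropic rule).** *For $r\le K$, with or without symmetry, there is a covering rule of weight $r(1+\ln(K/r))$.*

*Proof.* Start from $\lambda(0)=(r/K)\mathbf 1$. The set

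$$Q_t=\{\lambda'\in[0,1]^K:\ O_t\cap Z(\lambda')\ne\emptyset\}$$

is compact and convex, and it contains $\theta_t$. It is closed under increasing coordinates within the cube, because $0\in\Delta_k$.

Given $\lambda=\lambda(t)$, let $\lambda'=\lambda(t+1)$ minimise $\sum_k\bigl(\lambda'_k\ln(\lambda'_k/\lambda_k)-\lambda'_k\bigr)$ over $Q_t$. The $k$th term is strictly decreasing on $[0,\lambda_k]$, so $\lambda'\ge\lambda$. The inequality $\ln z\ge1-1/z$ and first order optimality give

$$\mathbf 1^\top(\lambda'-\lambda)\le\sum_k\lambda'_k\ln\frac{\lambda'_k}{\lambda_k}\le\sum_k\theta_{t,k}\ln\frac{\lambda'_k}{\lambda_k}.$$

Over an interval with constant $\theta_t$, the right side telescopes to at most $\ln(K/r)$. There are at most $r$ such intervals, and the initial weight is $r$. ∎

**Theorem 3.7 (Price of moving first).** *Let Assumption 2.2 hold, and let $\nu\in\{\mathrm{ci},\mathrm{rci}\}$ and $r\ge1$.*

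*(i) If all attack sets are symmetric, then*

$$\frac{\Gamma^{\rm or}_\nu}{\min\{2\sqrt{rm},\,m\}}\le\Gamma^r_\nu\le\Gamma^{\rm or}_\nu\qquad\text{and}\qquad\Gamma^{\rm set}_\nu\ge\frac{\Gamma^{\rm or}_\nu}m.$$

*(ii) If the family has $K\ge r$ generators, symmetric or not, then*

$$\Gamma^r_\nu\ge\frac{\Gamma^{\rm or}_\nu}{r(1+\ln(K/r))}.$$

*Proof.* The upper bound is (5). If $\Gamma^{\rm or}_\nu=0$, there is nothing more to prove. Otherwise take a standby family of level $\gamma>0$.

Propositions 3.2 and 3.5, with $J\to\infty$, give $\Gamma^r_\nu\ge\gamma/(2\sqrt{rm})$ in the symmetric case. Propositions 3.2 and 3.6 give the corresponding bound for (ii).

For the factor $m$ we use an Auerbach basis. Choose $v_1,\dots,v_m\in\bigcup_k\Delta_k$ maximising $|\det(v_1,\dots,v_m)|$, with $v_i\in\Delta_{k_i}$. By Cramer's rule, every generator lies in $\sum_i[-v_i,v_i]$, and hence so does every $\Delta(\rho)$. By symmetry, this sum lies in $\sum_i\Delta_{k_i}$. The set $\frac1m\sum_iS_{\rho^{k_i}}$ is safe for $\frac\gamma m\sum_i\Delta_{k_i}$, which contains every $\frac\gamma m\Delta(\rho)$. Thus $\Gamma^r_\nu$ and $\Gamma^{\rm set}_\nu$ are at least $\gamma/m$.

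Taking the supremum over $\gamma$ completes the proof. ∎

**Remark 3.8 (What a common set certifies).** A set that is ci-safe for every $\gamma\Delta(\rho)$ remains safe if $\rho$ changes at every sample. Hence $\Gamma^{\rm set}_{\rm ci}\le\Gamma^r_{\rm ci}$ for all $r$: a common set pays for an attacker who never commits. We claim no such ordering for rci, since there the input of [1] may depend on $\rho$ before any attack has occurred.

## IV. Sharpness, design, and computation

### A. Plants that force the loss

The reduction in Proposition 3.2 has a converse: on suitable plants, every safe policy must solve the covering problem.

**Lemma 4.1 (Forced covering).** *Let $\Delta_1,\dots,\Delta_K$ be polytopes that contain the origin and span $\mathbb R^m$, let the attack family be $\{Z(\theta):\theta\in\Theta\}$, and fix a horizon $t_f$. There is a plant with $c=0$, $D=\{0\}$ and $2m+N+1$ states that has the following properties for both patterns.*

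*(a) $\Gamma^{\rm or}_\nu\ge1$.*

*(b) Every initial state in $\mathcal X$ and every policy determine nondecreasing vectors $\lambda(t)\ge0$, depending only on $\delta_0,\dots,\delta_{t-1}$, such that along safe trajectories*

$$\mathbf 1^\top\lambda(t)\le1\quad\text{and}\quad\delta_{t-2}\in Z(\lambda(t)),\qquad2\le t\le t_f.$$

*If the $\Delta_k$ are symmetric, (a) and (b) also hold for a plant, of possibly larger order, with $c=0$, $D=\{0\}$, symmetric $\mathcal X$ and $U$, and nilpotent $A$.*

*Proof.* In both plants the attack enters only the state block $z\in\mathbb R^m$, and $S_0=\{0\}$.

*First plant.* Let $F$ have rows $y_j^\top$, let $\rho^k_j=\max_{\delta\in\Delta_k}y_j^\top\delta$, and let $\mathcal R=\operatorname{conv}\{\rho^k\}$. The state is $(z,z',p,f)$, where $p\in\mathbb R^N$ is installed protection and $f\in\mathbb R$ is the resource spent:

$$z^+=\delta,\qquad z'^+=z,\qquad(p,f)^+=(p,f)+u,$$

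$$U=\operatorname{conv}\{0,(\rho^1,1),\dots,(\rho^K,1)\},\qquad\mathcal X=\{z\in Z(\mathbf 1),\ Fz'\le p,\ (p,f)\in U\}.$$

For (a), take

$$S_\rho=\{(z,0,0,0):z\in\Delta(\rho)\}\cup\{(z,z',\rho,1):z,z'\in\Delta(\rho)\},$$

with input $(\rho,1)$ on the first part and $0$ on the second.

For (b), express $(p_0,f_0)$ and each input as nonnegative combinations of the vectors $(\rho^k,1)$. Let $\lambda(t)$ be the sum of the coefficient vectors of $(p_0,f_0),u_0,\dots,u_{t-1}$. Then $\mathbf 1^\top\lambda(t)=f_t\le1$. By (3), the constraint $Fz_t'\le p_t$ says that $\delta_{t-2}\in Z(\lambda(t))$.

*Second plant.* Take $u=(u^1,\dots,u^K)\in U=\prod_k\Delta_k$ and

$$z^+=\delta,\qquad z'^+=z-\sum_ku^k,\qquad\zeta_1^+=u,\qquad\zeta_{i+1}^+=\zeta_i\quad(1\le i<t_f).$$

The polytope $\mathcal X$ requires $z\in Z(\mathbf 1)$, $z'=0$, and the existence of $\theta\in\Theta$ with $\zeta_i^k\in\theta_k\Delta_k$ for all $i,k$.

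For a fixed $\theta$, the set $\{z\in Z(\theta),\ z'=0,\ \zeta_i^k\in\theta_k\Delta_k\}$ is safe for $Z(\theta)$: split $z=\sum_ku^k$ with $u^k\in\theta_k\Delta_k$. This gives (a).

For (b), let $\lambda_k(t)$ be the least nonnegative scalar with $u^k_0,\dots,u^k_{t-1}\in\lambda_k(t)\Delta_k$. For $t\le t_f$ all these inputs are still stored, so $\mathbf 1^\top\lambda(t)\le1$. The constraint $z'_t=0$ gives $\delta_{t-2}=\sum_ku^k_{t-1}\in Z(\lambda(t))$. ∎

**Theorem 4.2 (Sharpness).** *The following hold for both information patterns.*

*(i) For all $1\le r\le m$ there are a family of symmetric boxes spanning $m$ dimensions and a plant with $4m+1$ states such that*

$$\Gamma^{\rm or}_\nu\ge1,\qquad\Gamma^r_\nu\le\frac2{\sqrt{rm}}.$$

*These bounds also hold for a plant, of possibly larger order, with $c=0$, $D=\{0\}$ and symmetric constraints.*

*(ii) Let $K=rg$ for an integer $g\ge1$, and let $H_g=1+\frac12+\dots+\frac1g$. There are a family with $K$ generators and a plant such that $\Gamma^{\rm or}_\nu\ge1$ and $\Gamma^r_\nu\le1/(rH_g)$. The family can be chosen either symmetric, or nonsymmetric with $m\le3$.*

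*Proof.* We apply Lemma 4.1, with $t_f$ equal to twice the number of rounds below, and suppose that a policy withstands $r$-attacks of level $\gamma$. In each round the attacker plays one vector followed by zero, and after the last round it plays zero forever. Since the policy is known, the attacker can compute this sequence in advance and select its sets accordingly.

(i) Let $s\in\{1,2,4,\dots\}$ be least with $\xi:=rs^2/m\ge\frac12$. Then $\xi\le2$ and $s\le m$. The generators are the cubes $[-1,1]^I\times\{0\}$ over coordinate sets $I$ of size $s$, so $N=2m$. The set $Z(\lambda)$ is a box with half widths $\sum_{I\ni i}\lambda_I$, and these add up to $s\,\mathbf 1^\top\lambda$.

Put $f_j=\mathbf 1^\top\lambda(2j)$. In round $j=0,\dots,rs-1$, the attacker picks a coordinate $i$ whose half width is at most $sf_j/m$, and plays $\gamma e_i$. Any $s$ consecutive rounds fit in one generator, so this is an $r$-attack. The chosen half width must reach $\gamma$ by time $2j+2$, so

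$$f_{j+1}\ge f_j+\gamma-\frac smf_j.$$

Iterating from $f_0\ge0$ gives

$$1\ge f_{rs}\ge\gamma\,\frac ms\Bigl(1-\bigl(1-\tfrac sm\bigr)^{rs}\Bigr)\ge\gamma\sqrt{rm}\ \frac{1-e^{-\xi}}{\sqrt\xi}.$$

On $[\frac12,2]$ we have $1-e^{-\xi}\ge(1+\xi)/4\ge\sqrt\xi/2$. The first inequality holds at both endpoints and extends by concavity. Thus $\gamma\le2/\sqrt{rm}$.

(ii) Assign a vector $v_I$ to each nonempty $I\subseteq\{1,\dots,K\}$, in one of two ways.

- For a symmetric family, take distinct coordinate vectors of $\mathbb R^{2^K-1}$, and let $\Delta_k=\operatorname{conv}\{\pm v_I:I\ni k\}$.
- For $m\le3$, take $v_I=(\cos\phi_I,\sin\phi_I,1)$ with distinct $\phi_I\in[0,2\pi)$, and let $\Delta_k=\operatorname{conv}(\{0\}\cup\{v_I:I\ni k\})$.

In both cases some linear functional equals $1$ at $v_I$ and is nonpositive at all the other listed points. Hence $\gamma v_I\in Z(\lambda)$ implies $\sum_{k\in I}\lambda_k\ge\gamma$.

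Split the indices into $r$ groups of size $g$, and treat the groups in turn. Start with $I$ equal to the whole group. In each round play $\gamma v_I$, and then delete from $I$ an index of largest weight. That weight is at least $\gamma/|I|$, and it never decreases. The last index deleted belongs to every set $I$ used for the group, so one generator serves the whole group. This is therefore an $r$-attack, and it forces $1\ge\mathbf 1^\top\lambda\ge\gamma rH_g$. ∎

Since $m\le n$, part (i) shows that the square root order is also correct in the state dimension. Since $H_g>\ln g+\frac12$, the factor in Theorem 3.7(ii) is within $r/2$ of the best possible when $r$ divides $K$. Part (ii) also rules out any bound in $m$ alone for nonsymmetric attack sets.

### B. Design without a model of the attacker

The bound $2\sqrt m$ does not involve $K$. We can therefore apply it to all tolerable attack sets at once.

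**Corollary 4.3 (A universal controller).** *Let $\mathcal X,U,D$ be nonempty compact polytopes, with $\mathcal X$ and $U$ symmetric. Suppose that, for some $\sigma\in[0,1)$, a set $S_0$ is safe for $\{0\}$ under the tightened constraints $\sigma\mathcal X$ and $\sigma U$. Let $V$ be a subspace of dimension $m\ge1$, and let $\mathcal W$ consist of all symmetric compact convex sets $W\subset V$ that admit a safe set.*

*For every $L>2\sqrt m$ there is one $\nu$ policy that keeps $x_t\in\mathcal X$, from every $x_0\in S_0$, whenever the whole attack sequence lies in $\frac{1-\sigma}LW$ for some $W\in\mathcal W$.*

*Proof.* Let $S$ be safe for $W\in\mathcal W$, and put $S'=\frac12(S-S)\subseteq\mathcal X$. Drive two states of $S$ by $(d,\delta)$ and $(d,-\delta)$, and take half their difference. This shows that $S'$ is safe for $W$ under the dynamics $x^+=Ax+Bu+\delta$.

Clearly $0\in S'$. For rci, $S$ contains a translate of $W$, so $W\subseteq S'$. Hence $S_0+(1-\sigma)S'$ is safe for $(1-\sigma)W$ under (1), and it satisfies (4) at level $1-\sigma$.

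It remains to pass to finitely many generators. Replace $V$ by the span of $\bigcup\mathcal W$; the claim is trivial if this span is zero. The family $\mathcal W$ is uniformly bounded. It is closed under convex combinations and under passing to symmetric compact convex subsets. In particular, it contains finitely many segments whose average $P$ is a neighbourhood of $0$ in $V$.

Fix $\epsilon>0$. By total boundedness in the Hausdorff metric and inner approximation, there are finitely many polytopes $P_i\in\mathcal W$ such that each $W\in\mathcal W$ lies in some $P_i+\epsilon P$. Take the $P_i$ and the segments as generators. Then each $W$ lies in some $(1+\epsilon)Z(\theta)$, and the family $\{Z(\theta)\}\subseteq\mathcal W$ has a standby family of level $1-\sigma$. Apply Propositions 3.2 and 3.5 with $r=1$, small $\epsilon$ and large $J$. ∎

The corollary gives a converse to the minimax inequality. Let $\Gamma^{\rm rev}_\nu$ be the value when the attacker moves first, namely the infimum over $\rho$ of the supremal $\gamma$ for which $\gamma\Delta(\rho)$ admits a safe set. Under the hypotheses of the corollary, every symmetric family satisfies

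$$\Gamma^1_\nu\ \le\ \Gamma^{\rm rev}_\nu\ \le\ \frac{2\sqrt m}{1-\sigma}\,\Gamma^1_\nu.$$

If $c=0$ and $D=\{0\}$, one may take $\sigma=0$ and $S_0=\{0\}$. Even then, Theorem 4.2(i) shows that $2\sqrt m$ cannot be replaced by any number below $\frac12\sqrt m$.

### C. Computation

A standby family can be sought with the vertex certificates of [1]. Fix a validity region of a template $S(b)=\{x:Cx\le b\}$, and introduce offsets $b^0,\dots,b^K$ in that region. Impose $S(b^k)\subseteq\mathcal X$ and the vertex conditions for $\gamma\Delta_k$, with $\Delta_0=\{0\}$. To ensure (4), require $b^0\le b^k$ for ci, or $b^0+\gamma Cv\le b^k$ at every vertex $v$ of $\Delta_k$ for rci. All constraints are linear in $\gamma$, the offsets and the vertex inputs. Maximising $\gamma$ is therefore one linear programme, and the sets $S_\rho=\sum_k\theta_kS(b^k)$ complete the family.

Online, the component inputs and the decomposition (7) require only linear programming. For symmetric sets and $r\le m$, the choice $J=\lceil4\sqrt{m/r}\,\rceil$ gives weight at most $3\sqrt{rm}$. Programme (10) is then solved fewer than $5\sqrt{rm}$ times after initialisation, however long the system runs. Its size depends on $K$ and $N$. Both can be exponential in the description of (2), so we make no polynomial time claim for general templates.

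## V. Illustration: a cascade under sparse attacks

### A. Model and attack family

Consider a transport line with $m$ stages and no input or disturbance:

$$x_1^+=\delta_1,\qquad x_i^+=x_{i-1}+\delta_i\quad(2\le i\le m),\qquad\mathcal X=[-1,1]^m.$$

For an integer budget $1\le s\le m$, the attacker selects a box $\prod_i[-\rho_i,\rho_i]$ with $\rho\in[0,1]^m$ and $\sum_i\rho_i\le s$. The $\binom ms$ unit cubes on $s$ channels are generators.

### B. Values of the games

From the zero initial state, $x_i$ is a sum of at most $i$ attack samples, one from each of the channels $1,\dots,i$. At level $\gamma$, each sample has magnitude at most $\gamma$, and the samples from one selected set contribute at most $s\gamma$ together. Hence $|x_i|\le\gamma\min\{rs,m\}$.

The attacker reaches this bound from any initial state by playing $\gamma e_i$ at time $i-1$, for $i=1,\dots,\min\{rs,m\}$. With $r=1$, the same sequence gives $\Gamma^{\rm or}_\nu\le1/s$. Because there is no input, a common safe set must withstand arbitrary switching, so $\Gamma^{\rm set}_\nu\le1/m$. Together with Theorem 3.7, this yields

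$$\Gamma^{\rm or}_\nu=\frac1s,\qquad\Gamma^r_\nu=\frac1{\min\{rs,m\}},\qquad\Gamma^{\rm set}_\nu=\frac1m,$$

where the last value is attained by the box $|x_i|\le i/m$.

For $s=1$, the factor $m$ for common safe sets in Theorem 3.7(i) is attained exactly, although moving first costs nothing on this plant. For $m=100$ and $s=2$, no common safe set of any shape certifies more than $1/50$ of the oracle level on the cascade. With the same attack family and $r=1$, Theorem 3.7(ii) guarantees at least $1/(1+\ln4950)>1/10$ of the oracle level on every plant satisfying Assumption 2.2.
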